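# A Short Proof of the Regret Bound for UCRL2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the total regret of the algorithm UCRL2 in its original form, with known mean rewards and exact optimistic planning. For any Markov decision process with $S$ states, $A$ actions, rewards in $[0,1]$ and finite diameter $D\ge 1$, we give a short proof of the theorem of Auer, Jaksch and Ortner: with probability at least $1-\delta/(2T^2)$, the regret after $T$ steps is at most $17DS\sqrt{AT\log(2AT/\delta)}$.

The proof imports no results on Markov decision processes. A single fixed point on a cube yields the optimistic policy, its optimality and the bound on its bias. The usual logarithmic count of episodes is not needed, since each completed episode contributes at least 1 to a sum that has to be bounded anyway.

## 1 Introduction

Let $M$ be a Markov decision process (MDP) with a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A$ actions. Action $a$ in state $s$ produces a reward in $[0,1]$ with mean $\bar r(s,a)$, and a next state with distribution $p(\cdot|s,a)$. We write distributions on $\mathcal S$ as row vectors and functions on $\mathcal S$ as column vectors.

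For a policy $\pi:\mathcal S\to\mathcal A$, let $\rho(M,\pi,s)$ be its long-run expected average reward from state $s$, and let $\rho^*:=\max_{\pi,s}\rho(M,\pi,s)$. A learner that starts in $s_1$ and collects rewards $r_1,r_2,\dots$ has *total regret*

$$\Delta(s_1,T):=T\rho^*-\sum_{t=1}^T r_t .$$

The *diameter* $D$ is the least number such that, for any two distinct states $s$ and $z$, some policy leads from $s$ to $z$ in at most $D$ steps in expectation. For $S=1$ we put $D:=1$, so that always $D\ge1$. We assume throughout that $D$ is finite. In this case the optimal average reward is $\rho^*$ from every initial state.

### 1.1 Results

The algorithm is the one of Auer, Jaksch and Ortner [1], with unchanged confidence regions, planning step and stopping rule. It is restated in Section 2. It knows the mean rewards and has a parameter $\delta\in(0,1]$.

**Theorem 1.** *Let $M$ have finite diameter $D$. For every initial state $s_1$ and every $T\ge1$, with probability at least $1-\delta/(2T^2)$ the regret of UCRL2 satisfies*

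$$\Delta(s_1,T)\le 17\,DS\sqrt{AT\log(2AT/\delta)} .$$

Since $\delta/(2T^2)\le\delta/T$, and $\log(2AT/\delta)\le2\log(AT/\delta)$ for $AT\ge2$, this contains the main theorem of [1] (Theorem 1 there). The second theorem of [1] is contained in the following consequence.

**Corollary 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, simultaneously for all $T\ge1$ and $\varepsilon>0$,*

$$\Delta(s_1,T)\le\frac{73\,D^2S^2A\log(2AT/\delta)}{\varepsilon}+\varepsilon T .$$

Knowledge of the mean rewards affects only the constant.

**Theorem 3.** *If the mean rewards are unknown and UCRL2 estimates them as in Section 3.3, then Theorem 1 holds with 26 in place of 17.*

### 1.2 Relation to Previous Work

The simplest earlier proofs known to us are those of the journal version of [1], by Jaksch, Ortner and Auer [11], and of Lattimore and Szepesvári [12, Chapter 38]. Both treat slightly modified versions of the algorithm. We keep their plan, which goes back to [1]: use optimism, substitute the Poisson equation, and telescope along the trajectory. Our proof is simpler at two points.

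*The bias.* In [1] the bias is bounded by modifying policies and analysing their recurrent classes. In [11] it is replaced by the iterates of extended value iteration, whose convergence needs a theorem of its own. In [12] one first establishes that the optimality equation is solvable and then bounds its solutions. Here one truncated map gives the solution and the bound together (Lemma 4). We use no classification of states, aperiodicity, convergence of value iteration or limit of discounted problems. Unlike [11], we do not address how the optimistic policy is computed.

*The episodes.* All three proofs show separately that there are $O(SA\log T)$ episodes. This leaves a term of order $DSA\log(T/(SA))$ to be absorbed into the final bound. We drop this part of the argument, because the sum of the confidence widths already pays for all changes of policy (Lemma 5). We know of no earlier analysis of UCRL2 that argues in this way. That many more than logarithmically many episodes are affordable is known from Boone and Gaujal [3].

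Several ingredients are borrowed. Solving average reward equations by Brouwer's theorem is due to Federgruen and Schweitzer [8] and, for communicating MDPs, to Schweitzer [13]. Lemma 4 is a quantitative form of their approach. Truncation of the span appears as an algorithmic device in [10]. Comparing the bias with a travel time is the idea of [1], developed in [2, 7, 11]. The upper bound in Lemma 5 is that of [11], and the union bound over subsets in Section 3.1.2 is that of Weissman et al. [14]. Discarding an initial segment of the run follows [1].

Sharper bounds are known for other algorithms [4, 9, 15]. They do not give Theorem 1, which is a statement about UCRL2.

## 2 The UCRL2 Algorithm

The algorithm (Figure 1) works in episodes, and follows one policy in each of them. We write $N^+:=\max\{1,N\}$.

---

**For** episodes $k=1,2,\dots$:

1. Let $t_k$ be the current time, with $t_1=1$. Let $N_k(s,a)$ be the number of earlier visits to $(s,a)$. Let $\hat p_k(s'|s,a)$ be the number of these visits that led to $s'$, divided by $N_k^+(s,a)$.

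2. Let $C_k(s,a)$ be the set of distributions $q$ on $\mathcal S$ with
$$\|q-\hat p_k(\cdot|s,a)\|_1\le\beta_k(s,a):=\sqrt{\frac{12S\log(2At_k/\delta)}{N_k^+(s,a)}} .$$
Let $\mathcal M_k$ consist of all MDPs with mean rewards $\bar r$ whose transition distribution at each $(s,a)$ lies in $C_k(s,a)$.

3. Consider the pairs of an MDP in $\mathcal M_k$ and a policy whose average reward is state independent. Let $\tilde\rho_k$ be the largest such average reward. Choose a pair $(\tilde M_k,\tilde\pi_k)$ attaining it, together with a solution $\tilde\lambda_k$ of its Poisson equation
$$\tilde\rho_k+\tilde\lambda_k(s)=\bar r(s,\tilde\pi_k(s))+\tilde p_k(\cdot|s,\tilde\pi_k(s))\,\tilde\lambda_k\qquad(s\in\mathcal S),\tag{1}$$
such that $\|\tilde\lambda_k\|_\infty$ is as small as possible. Here $\tilde p_k$ denotes the transition probabilities of $\tilde M_k$.

4. Let $v_k(s,a)$ count the visits to $(s,a)$ in this episode. As long as $v_k(s_t,\tilde\pi_k(s_t))<N_k^+(s_t,\tilde\pi_k(s_t))$, play $a_t:=\tilde\pi_k(s_t)$ and observe $r_t$ and $s_{t+1}$.

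**Figure 1:** The algorithm UCRL2 of [1].

---

Remaining ties in Step 3 may be broken by any measurable rule based on the past. Appendix A checks that this step is well defined even when $M\notin\mathcal M_k$.

### 2.1 The optimistic policy and its bias

We use Brouwer's theorem [5]: *every continuous map of a closed cube in $\mathbb R^S$ into itself has a fixed point.*

**Lemma 4.** *If $M\in\mathcal M_k$, then $\tilde\rho_k\ge\rho^*$ and $\|\tilde\lambda_k\|_\infty\le D/2$.*

*Proof.* For $u\in[0,D+1]^{\mathcal S}$ define

$$Bu(s):=\min_{a\in\mathcal A,\ q\in C_k(s,a)}\{1-\bar r(s,a)+qu\},\qquad c(u):=\min_s Bu(s)\ge0 .$$

The minima are attained by compactness, and $\|Bu-Bu'\|_\infty\le\|u-u'\|_\infty$. Hence

$$u\longmapsto\min\{Bu-c(u),\ D+1\},$$

taken coordinatewise, is a continuous map of the cube into itself. Let $u$ be a fixed point. Then $u(z)=0$ at a state $z$ minimizing $Bu$. Since $p(\cdot|s,a)\in C_k(s,a)$, we also have

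$$u(s)\le Bu(s)\le1+p(\cdot|s,a)\,u\qquad\text{for all }s,a .$$

So $u(x_n)+n$ is a submartingale along the states $x_0,x_1,\dots$ visited by any policy in $M$. Start in $x_0=s\neq z$, and use a policy whose hitting time $\tau$ of $z$ has mean at most $D$. Stopping at $\min\{\tau,n\}$ and letting $n\to\infty$ gives $u(s)\le u(z)+\mathbb E\tau\le D$.

Thus the truncation at $D+1$ is nowhere active, and $u=Bu-c(u)$. With $\lambda:=D/2-u$ and $\rho:=1-c(u)$ this reads

$$\rho+\lambda(s)=\max_{a\in\mathcal A,\ q\in C_k(s,a)}\{\bar r(s,a)+q\lambda\},\qquad\|\lambda\|_\infty\le D/2 .\tag{2}$$

For any policy in any MDP of $\mathcal M_k$, with reward vector $\mathbf r$ and transition matrix $P$, equation (2) gives $\mathbf r\le\rho\mathbf 1+\lambda-P\lambda$. Therefore

$$\sum_{j=0}^{n-1}P^j\mathbf r\le n\rho\mathbf 1+\lambda-P^n\lambda ,$$

and the average reward is at most $\rho$ from every state. In particular $\rho^*\le\rho$. Choosing the maximizers in (2) gives a pair for which these inequalities are equalities. This pair has average reward $\rho$ from every state, and $\lambda$ solves its Poisson equation. So $\tilde\rho_k=\rho$, and Step 3 selects a vector with $\|\tilde\lambda_k\|_\infty\le\|\lambda\|_\infty$. ∎

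## 3 Analysis of UCRL2

### 3.1 Bounding the regret

Theorem 1 is trivial for $T=1$, since $\Delta(s_1,1)\le1$. Fix $T\ge2$ and put $L:=\log(2AT/\delta)\ge1$. We cut the run after step $T$ and let $m$ be the number of episodes. From now on $v_k$ denotes the final counts of episode $k$ in this run, and $N_{m+1}:=N_m+v_m$.

#### 3.1.1 The weight of an episode

Define

$$w_k:=\sum_{s,a}\frac{v_k(s,a)}{\sqrt{N_k^+(s,a)}},\qquad W:=\sum_{k=1}^m w_k .$$

**Lemma 5.** $\;m-1\le W\le(1+\sqrt2)\sqrt{SAT}$.

*Proof.* An episode $k<m$ ends because $v_k(s,a)=N_k^+(s,a)$ for some pair. That pair alone gives $w_k\ge1$, which proves the first inequality.

For every pair we have $v_k\le N_k^+$, hence $\sqrt{N_{k+1}}+\sqrt{N_k}\le(1+\sqrt2)\sqrt{N_k^+}$, and so

$$\frac{v_k}{\sqrt{N_k^+}}=\frac{N_{k+1}-N_k}{\sqrt{N_k^+}}\le(1+\sqrt2)\Big(\sqrt{N_{k+1}}-\sqrt{N_k}\Big).$$

The sum over $k$ telescopes, and $\sum_{s,a}\sqrt{N_{m+1}(s,a)}\le\sqrt{SAT}$ by the Cauchy–Schwarz inequality. ∎

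#### 3.1.2 Episodes with failing confidence regions

We need only one concentration inequality.

**Lemma 6** (Hoeffding–Azuma, see [6, Lemma A.7]). *Let $X_1,\dots,X_n$ be martingale differences. Suppose that each $X_i$ lies in an interval of length $b$ determined by the past. Then for all $y>0$,*

$$\mathbb P\Big\{\sum_{i=1}^nX_i>b\sqrt{ny}\Big\}\le e^{-2y}.$$

Let $F$ be the number of steps spent in episodes with $M\notin\mathcal M_k$.

**Lemma 7.** *With probability at least $1-\delta/(4T^2)$ we have $F\le2\sqrt T+S$.*

*Proof.* We may generate the run by drawing in advance, for each $(s,a)$, an independent i.i.d. sequence of outcomes (reward and next state), and using the $n$-th outcome at the $n$-th visit. Let $\hat p^{(n)}$ be the empirical distribution of the first $n$ next states of a given pair, and let $p$ be their true distribution. We have $\|\hat p^{(n)}-p\|_1=2\max_{U\subseteq\mathcal S}\big(\hat p^{(n)}(U)-p(U)\big)$. Apply Lemma 6 with $b=1$ and $y=3SL/2$ to each pair, each $n\le T$ and each $U$. This shows that

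$$\|\hat p^{(n)}-p\|_1\le\sqrt{6SL/n}\qquad\text{for all pairs and all }1\le n\le T,\tag{3}$$

except with probability at most

$$SAT\,2^Se^{-3SL}=\frac{S}{4^S}\,AT\Big(\frac{\delta}{AT}\Big)^{3S}\le\frac{\delta}{4T^2}.$$

Assume (3). If $t_k\ge\sqrt T$, then $2\log(2At_k/\delta)\ge L$, so $p(\cdot|s,a)\in C_k(s,a)$ for every visited pair. For an unvisited pair, $\beta_k(s,a)>2$ and $C_k(s,a)$ contains all distributions. Hence only episodes with $t_k<\sqrt T$ can fail. Such an episode has length at most $\sum_sN_k^+(s,\tilde\pi_k(s))\le t_k+S$, so it is over by step $2\sqrt T+S$. ∎

#### 3.1.3 The regret of an episode with $M\in\mathcal M_k$

For a step $t$ of such an episode, write $p_t:=p(\cdot|s_t,a_t)$ and $\tilde p_t:=\tilde p_k(\cdot|s_t,a_t)$, and define

$$X_t:=\big[\bar r(s_t,a_t)+p_t\tilde\lambda_k\big]-\big[r_t+\tilde\lambda_k(s_{t+1})\big].$$

For steps of the other episodes put $X_t:=0$. By Lemma 4 and (1),

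$$\rho^*-r_t\le\tilde\rho_k-r_t=X_t+(\tilde p_t-p_t)\tilde\lambda_k+\tilde\lambda_k(s_{t+1})-\tilde\lambda_k(s_t).\tag{4}$$

Both $\tilde p_t$ and $p_t$ lie in $C_k(s_t,a_t)$, so

$$(\tilde p_t-p_t)\tilde\lambda_k\le2\beta_k(s_t,a_t)\cdot\frac D2\le D\sqrt{\frac{12SL}{N_k^+(s_t,a_t)}} .$$

Over the episode, the last two terms of (4) telescope to at most $D$. Hence

$$\sum_{t\text{ in episode }k}(\rho^*-r_t)\le\sum_{t\text{ in episode }k}X_t+D\sqrt{12SL}\;w_k+D .\tag{5}$$

The history up to the choice of $a_t$ determines the current episode $k$, the vector $\tilde\lambda_k$, and whether $M\in\mathcal M_k$. Given this history, $X_t$ has mean zero and lies in an interval of length $D+1$. By Lemma 6, except with probability $e^{-2L}\le\delta/(4T^2)$,

$$\sum_{t=1}^TX_t\le(D+1)\sqrt{TL}.\tag{6}$$

#### 3.1.4 Summing up: Proof of Theorem 1

Add (5) over the episodes with $M\in\mathcal M_k$, charge 1 for each remaining step, and use $m\le W+1$. This gives

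$$\Delta(s_1,T)\le\sum_{t=1}^TX_t+D\big(\sqrt{12SL}+1\big)W+D+F .$$

By (6) and Lemmas 5 and 7, with probability at least $1-\delta/(2T^2)$ the right side is at most

$$(D+1)\sqrt{TL}+(1+\sqrt2)D\big(\sqrt{12SL}+1\big)\sqrt{SAT}+\big(D+2\sqrt T+S\big).$$

Since $D,S,A,T,L\ge1$, the three terms are at most $2$, $(1+\sqrt2)(\sqrt{12}+1)$ and $4$ times $DS\sqrt{ATL}$, respectively. These constants add up to less than $16.8$. ∎

### 3.2 The logarithmic bound: Proof of Corollary 2

As $\sum_{T\ge1}\delta/(2T^2)<\delta$, the bound of Theorem 1 holds for all $T$ at once with probability at least $1-\delta$. Apply $17\sqrt{xT}\le\varepsilon T+17^2x/(4\varepsilon)$ with $x=D^2S^2A\log(2AT/\delta)$. ∎

### 3.3 Unknown mean rewards: Proof of Theorem 3

Let $\hat r_k(s,a)$ be the empirical mean reward before episode $k$, taken to be $0$ for unvisited pairs. In Step 2, admit all mean rewards $\tilde r(s,a)\in[0,1]$ with $|\tilde r(s,a)-\hat r_k(s,a)|\le\beta_k(s,a)/2$. In (1), use the mean rewards $\tilde r_k$ of $\tilde M_k$. The proof changes in three places.

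In Lemma 4, the minimum defining $B$ also ranges over the admissible $\tilde r(s,a)$. The argument is otherwise the same.

In (3), we also require the mean of the first $n$ rewards of each pair to be within $\frac12\sqrt{6SL/n}$ of its expectation. By Lemma 6 this adds two events of probability at most $e^{-3SL}$ for each pair and each $n$. They can replace the sets $U=\emptyset$ and $U=\mathcal S$, which never cause a failure, so the union bound is unchanged. For unvisited pairs, $\beta_k(s,a)/2>1$ and all mean rewards are admissible.

Finally, (4) acquires the term $\tilde r_k(s_t,a_t)-\bar r(s_t,a_t)\le\beta_k(s_t,a_t)$. These terms sum to at most $\sqrt{12SL}\,W\le8.4\,S\sqrt{ATL}$, and $16.8+8.4<26$. ∎

## 4 Outlook

The proof uses only two properties of the stopping rule: $v_k\le N_k^+$, and $w_k\ge1$ for completed episodes. Theorem 1 therefore remains true, with the same constant, if the learner may end an episode early at any time after its weight has reached 1. The proof does not narrow the gap to the lower bound $\Omega(\sqrt{DSAT})$ of [1]. It would be interesting to know whether a bound of that order, up to logarithmic factors, has a comparably short proof for some algorithm.

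## A Step 3 is well defined

Each $C_k(s,a)$ contains a strictly positive distribution. For a visited pair, mix $\hat p_k(\cdot|s,a)$ with a small amount of the uniform distribution. For an unvisited pair, take the uniform distribution itself. So $\mathcal M_k$ always contains an MDP $M'$ of some finite diameter $D'$.

The construction in the proof of Lemma 4, applied to $M'$, shows that the largest average reward $\tilde\rho_k$ is attained, and by a pair whose Poisson equation has a solution of norm at most $D'/2$. The triples $(\tilde M,\tilde\pi,\tilde\lambda)$ with $\tilde M\in\mathcal M_k$ and $\|\tilde\lambda\|_\infty\le D'/2$ that satisfy (1) thus form a nonempty compact set. Each of them has average reward $\tilde\rho_k$ from every state, by the telescoping identity in that proof. Hence the smallest norm is attained as well. The same argument applies to the variant of Section 3.3.
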